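# Optimal gradient complexity of successive quadratic approximation for sparse difference-of-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many gradients of a smooth loss are needed to find an $\varepsilon$-stationary point when the regularizer is $\lambda\|x\|_1$ minus a convex function. This class includes the $\ell_{1-2}$, truncated $\ell_1$, MCP and SCAD penalties, for which the known dimension-free worst-case bounds are of order $\varepsilon^{-2}$. We give a successive quadratic approximation method that uses only gradients of the loss. For least squares with an arbitrary design matrix, it needs $\widetilde O(\min\{\lambda^{-2/3}\varepsilon^{-4/3},\,\lambda^{-2}\varepsilon^{-1}\})$ of them. For a loss with Lipschitz Hessian and $\lambda\ge\sqrt\varepsilon$, it needs $O(\lambda^{-1}\varepsilon^{-3/2})$, in any dimension. We prove matching lower bounds for randomized algorithms that access the concave part through a subgradient oracle.

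## 1 Introduction

The subject of this paper is the difference-of-convex (DC) problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)-g(x),\qquad h(x)=\lambda\|x\|_1, \tag{1.1}$$

where $\nabla f$ is $L$-Lipschitz and $g$ is convex. The $\ell_{1-2}$ penalty [18], the truncated $\ell_1$ penalty, the minimax concave penalty (MCP) and the smoothly clipped absolute deviation (SCAD) all have the form $h-g$. For these models a gradient of $f$ requires a pass over the data, whereas operations with $h$ and $g$ do not. We therefore count gradients of $f$.

The proximal DC algorithm [8] reaches a residual of size $\varepsilon$ with $O(\varepsilon^{-2})$ gradients. Liu and Takeda [12] introduced curvature information through an inexact successive quadratic approximation (SQA) method with identity-plus-low-rank metrics. It performs well numerically, but its guarantee [12, Theorem 3.10] has the same order. (Their $\varepsilon$ bounds the squared residual.) Faster rates are known locally, with instance-dependent constants [16], or under restricted strong convexity [13].

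Recent results suggest that the exponent 2 cannot be improved. Hamaguchi, Marumo and Takeda [9] proved that deterministic methods need $\Omega(\varepsilon^{-2})$ gradients for a quadratic over a known polytope. Without any regularizer, losses with Lipschitz Hessian still require $\Omega(\varepsilon^{-7/4})$ gradients [19]. The exponent $3/2$ has been reached with gradients at the price of a dimension factor, namely $\sqrt n$ with lazy finite-difference Hessians [5, 6] and $n^{1/3}$ for smooth problems; see [14, 17].

We show that the $\ell_1$ term removes this barrier, and we determine by how much. With $L$ and the size parameter $\Delta$ of Assumption 2.1 normalized to one, the gradient complexity is as follows.

| Loss $f$ | Gradient complexity |
|---|---|
| quadratic | $\min\{\lambda^{-2/3}\varepsilon^{-4/3},\ \lambda^{-2}\varepsilon^{-1}\}$, up to a factor $(\ln n)^{1/3}$ |
| 1-Lipschitz Hessian | $\min\{\varepsilon^{-2},\ \lambda^{-1}\varepsilon^{-3/2}\}$, up to a constant |

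The upper bounds hold for $\lambda\ge\varepsilon$. The lower bounds hold for $C\varepsilon\le\lambda\le c/\ln(1/\varepsilon)$, against algorithms that use polynomially many subgradients of $g$. Our contributions are the following.

- For quadratic $f$, one random low-rank approximation of the Hessian improves on $\varepsilon^{-2}$ as soon as $\lambda\gg\varepsilon\sqrt{\ln n}$ (Theorem 4.1). No restricted eigenvalue condition or error bound is assumed.
- A deterministic choice of the approximate Hessian gives dimension-free exponents $1$ for quadratic losses and $3/2$ for losses with Lipschitz Hessian (Theorem 4.2).
- These bounds are optimal jointly in $\lambda$ and $\varepsilon$, even among randomized algorithms (Theorem 5.1). The proof also shows that the factor $\sqrt n$ above cannot be lowered to $n^{1/3}$ for DC problems.

Optimality refers to the class (1.1) with $g$ given by an oracle, as in [12]. We do not claim it for any single named penalty.

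Section 2 fixes the assumptions. Section 3 presents the method, and Section 4 gives two choices of its approximate Hessian. Section 5 proves the lower bounds, with three proofs deferred to the appendices.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_0$ for the number of nonzero entries, $x_S$ for a subvector, and $x_+$ for the positive part. The constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ are absolute. The oracle of $f$ returns $f(x)$ and $\nabla f(x)$. The oracle of $g$ returns $g(x)$ and a subgradient $\xi(x)$. Set

$$v(x)=\nabla f(x)-\xi(x),\qquad P(x,v)=\operatorname{prox}_{h/L}(x-v/L).$$

**Assumption 2.1.**

(i) *$\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz. Thus $M=0$ means that $f$ is quadratic.*

(ii) *$F(0)-\inf F\le\Delta$, and $\|v(x)\|^2\le L\Delta$ whenever $F(x)\le F(0)$.*

(iii) *$\xi=\xi_1+\nabla g_2$, where $\nabla g_2$ is $L$-Lipschitz and $\xi_1(x)_i=0$ whenever $x_i=0$.*

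The penalties named above satisfy (iii) with $g_2=0$. They also satisfy (ii) with an explicit $\Delta$ when $f\ge0$, since then $\|\nabla f(x)\|^2\le2Lf(x)\le2LF(0)$ on the level set.

- For $\ell_{1-2}$ (with $j=1$), and for $\ell_1$ truncated at $j$ entries, $\|\xi\|^2\le j\lambda^2$. We may take $\Delta=4F(0)+2j\lambda^2/L$.
- For MCP and SCAD, $g(x)=\sum_i\phi(x_i)$ with $\phi(0)=0$ and $|\phi'(t)|\le\min\{\mu|t|,\lambda\}$. Integration gives $\lambda|t|-\phi(t)\ge\phi'(t)^2/(2\mu)$. We may take $\Delta=4(1+\mu/L)F(0)$.

**Definition 2.2.** *A point $x$ is $\varepsilon$-stationary if $R(x):=L\|x-P(x,v(x))\|\le\varepsilon$.*

For $L=1$ this is the residual of [12]. Throughout, we put

$$N=\frac{L\Delta}{\varepsilon^2},\qquad s=\Big\lceil\frac{L\Delta}{\lambda^2}\Big\rceil,$$

and assume $\varepsilon\le\lambda\le\sqrt{L\Delta}$. For larger $\lambda$ the origin is stationary. The proximal DC step $x\mapsto P(x,v(x))$ decreases $F$ by at least $R(x)^2/(2L)$, so $2N+1$ gradients always suffice.

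**Lemma 2.3.** (Gaussian estimates)

(i) [4, Theorem II.13] *Let $Z$ be a $q\times j$ standard Gaussian matrix, $q\ge j$, and let $\theta>0$. Each of the events $\sigma_{\max}(Z)>\sqrt q+\sqrt j+\theta$ and $\sigma_{\min}(Z)<\sqrt q-\sqrt j-\theta$ has probability at most $e^{-\theta^2/2}$.*

(ii) *If the covariance of a Gaussian vector has $j$ eigenvalues that are at least $1/2$, then every ball of radius $r$ has probability at most $(2er^2/j)^{j/2}$.*

For (ii), project onto the corresponding eigenvectors. The density is then at most $\pi^{-j/2}$, and the ball has volume at most $(2\pi er^2/j)^{j/2}$.

## 3 A sparse successive quadratic approximation method

Given $x^k$, we work on the subproblem

$$\min_z\ \langle\nabla f(x^k),z-x^k\rangle+\tfrac12(z-x^k)^\top B_k(z-x^k)+h(z)-g(z). \tag{3.1}$$

In contrast with [12], we linearize $g$ anew at every inner step, and we keep the inner iterates sparse. Only products with $B_k$ are used, so the analysis needs neither symmetry nor positive definiteness.

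**Algorithm 1** (Sparse SQA for (1.1))

**Step 0.** Choose $r\in(0,\infty]$. Set $z=0$ and $k=0$.

**Step 1.** Set $x^k=z$, evaluate $\nabla f(x^k)$, and choose $B_k$.

**Step 2.** Compute $\hat v=\nabla f(x^k)+B_k(z-x^k)-\xi(z)$.

- (a) If $\|z\|_0>4s$, move every nonzero $z_i$ with $|\hat v_i|\le5\lambda/8$ toward zero by $\min\{|z_i|,\lambda/(4L)\}$.
- (b) Otherwise, return $z$ if $L\|P(z,\hat v)-z\|\le\varepsilon/2$, and replace $z$ by $P(z,\hat v)$ if not.

**Step 3.** If the steps taken since Step 1 have total length greater than $r$, increase $k$ and go to Step 1. Otherwise go to Step 2.

Additional returns to Step 1 are allowed at any time. The model has to be accurate only on small sets of coordinates:

$$\|(\hat v-v(z))_S\|\le\varepsilon/8\qquad\text{whenever }|S|\le8s. \tag{3.2}$$

**Lemma 3.1.** *As long as (3.2) has held at all previous executions of Step 2, the iterates satisfy $\|z\|_0\le8s$ and $F(z)\le F(0)$. If (3.2) holds throughout, the steps have total length at most $8\Delta/\varepsilon$, and an $\varepsilon$-stationary point is returned after at most $64N+2$ executions of Step 2.*

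*Proof.* We argue by induction. By Assumption 2.1(ii), the set $\Lambda=\{i:|v_i(z)|>\lambda/2\}$ has at most $4s$ elements. By (3.2), $\|\hat v-v(z)\|_\infty\le\lambda/8$. For any step $d$, smoothness of $f$ and convexity of $g$ give

$$F(z+d)-F(z)\le\langle v(z),d\rangle+\tfrac L2\|d\|^2+h(z+d)-h(z). \tag{3.3}$$

In case (a), the coordinates that move have $|v_i(z)|\le3\lambda/4$ and $|d_i|\le\lambda/(4L)$. The right-hand side of (3.3) is therefore at most $-\lambda\|d\|_1/8\le-\varepsilon\|d\|/8$. The support does not grow. Moreover, either $\|d\|\ge\varepsilon/(4L)$, or the new support lies in $\Lambda$ and the next execution is of type (b).

In case (b), the points $z$, $P(z,\hat v)$ and $P(z,v(z))$ are supported in $S=\operatorname{supp}z\cup\Lambda$, and $|S|\le8s$. Soft thresholding is nonexpansive in each coordinate, so

$$L\|P(z,\hat v)-P(z,v(z))\|\le\varepsilon/8.$$

Hence a returned point is $\varepsilon$-stationary. If instead a step $d$ is taken, then $L\|d\|>\varepsilon/2$ and $\langle\hat v,d\rangle+h(z+d)-h(z)\le-L\|d\|^2$. The right-hand side of (3.3) is then at most $-L\|d\|^2/2+\varepsilon\|d\|/8\le-\varepsilon\|d\|/8$.

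Summing the decreases bounds the total length. In particular, at most $32N$ steps have length $\varepsilon/(4L)$ or more. Every other step is followed by one of these or by termination. □

## 4 Choices of $B_k$

### 4.1 A low-rank sketch

Gaussian sketches of the Hessian are familiar in convex constrained least squares [15]. Here a single sketch serves every support that the nonconvex iteration may visit.

**Theorem 4.1.** *Suppose that Assumption 2.1(i)–(ii) holds with $M=0$, and let $n\ge3$. With probability at least $0.9$, an $\varepsilon$-stationary point can be found with*

$$O\big((s\ln n)^{1/3}N^{2/3}\big)$$

*gradients of $f$ and $O(N)$ subgradients of $g$.*

*Proof.* If $s\ln n>N$, use the proximal DC algorithm. Otherwise let $q=\lceil225(s\ln n)^{1/3}N^{2/3}\rceil$, and let $\Omega\in\mathbb R^{n\times q}$ have independent $\mathcal N(0,1/q)$ entries. Write $H=\nabla^2f$. The product $H\Omega$ costs $q+1$ gradients. Take

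$$B_k\equiv B=\tfrac12(H\Omega\Omega^\top+\Omega\Omega^\top H),\qquad \eta=45\sqrt{\frac{s\ln n}{q}},\qquad r=\frac{\varepsilon}{8\eta L}.$$

There are at most $n^{32s}$ subspaces $H\mathbb R^S+\mathbb R^{S'}$ with $|S|=|S'|=\min\{16s,n\}$, each of dimension at most $32s$. Apply Lemma 2.3(i) to each with $\theta^2=64s\ln n+8$, noting that $\sqrt{32s}+\theta\le15\sqrt{s\ln n}\le\sqrt q$. With probability at least $1-2e^{-4}$, the form $\Omega\Omega^\top-I$ has norm at most $\eta$ on all these subspaces. On this event,

$$|\langle u,(B-H)d\rangle|\le\eta L\|u\|\|d\|\qquad\text{for all $16s$-sparse }u,d.$$

At Step 2 we have $\|z-x^k\|\le r$, and inductively $z-x^k$ is $16s$-sparse. Hence (3.2) holds throughout. By Lemma 3.1, Step 1 is executed at most $1+8\Delta/(\varepsilon r)=1+64\eta N=O(q)$ times. □

### 4.2 Columns computed on demand

The second choice combines the column caching of [7] with the lazy Hessians of [5, 6]. The new point is that a long stretch of the path can involve only $O(s)$ coordinates.

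**Theorem 4.2.** *Under Assumption 2.1, an $\varepsilon$-stationary point can be found deterministically with*

$$O\big(s\sqrt N+\sqrt{sM}\,\Delta\,\varepsilon^{-3/2}\big)$$

*gradients of $f$ and $O(N)$ subgradients of $g$.*

*Proof.* With the convention $1/0=\infty$, set

$$D=\min\{\sqrt{\Delta/L},\sqrt{s\varepsilon/M}\},\qquad r=\frac{\varepsilon}{24MD},\qquad\theta=\frac D{\sqrt s}.$$

Divide the run into periods. A period ends, with a return to Step 1, as soon as its steps have total length greater than $D$. In a period starting at $\bar x$, define the $i$th column of $B_k$ as $(\nabla f(\bar x+\theta e_i)-\nabla f(\bar x))/\theta$. Compute it only when it is first needed in that period.

Each column is within $M\theta/2$ of the corresponding column of $\nabla^2f(\bar x)$. At Step 2, both $z$ and $x^k$ lie within $D$ of $\bar x$, and $d=z-x^k$ is inductively $16s$-sparse. Thus

$$\|\hat v-v(z)\|\le MD\|d\|+\tfrac12M\theta\|d\|_1\le3MDr\le\varepsilon/8,$$

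with no error at all if $M=0$. This proves (3.2).

Next we count the columns needed in a period. At most $8s$ belong to $\operatorname{supp}\bar x$. Let $S$ be the set of the others, and put $\tilde f=f-g_2$. Each $i\in S$ became nonzero in a step from a point $z'$ of the period with $z'_i=0$ and $|v_i(z')|>\lambda/2$. By Assumption 2.1(iii), $v_i=\nabla_i\tilde f$ at both $z'$ and $\bar x$. Hence

$$\frac\lambda2<|v_i(\bar x)|+\sum_{z\to z^+}|\nabla_i\tilde f(z^+)-\nabla_i\tilde f(z)|,$$

where the sum runs over the steps of the period that end within path length $D$ of $\bar x$. Taking Euclidean norms over $i\in S$ gives

$$\tfrac\lambda2\sqrt{|S|}\le\sqrt{L\Delta}+2LD\le3\sqrt{L\Delta}.$$

So $|S|\le36s$. By Lemma 3.1, there are at most $1+8\Delta/(\varepsilon D)$ periods and at most $8\Delta/(\varepsilon r)$ further executions of Step 1. The number of gradients is therefore $O(s+s\Delta/(\varepsilon D)+MD\Delta/\varepsilon^2)$, which is the asserted bound. □

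**Remark 4.3.** *For a dense $m\times n$ least squares problem with one of the named penalties, the sketched method costs $O(nq(m+N))$ arithmetic operations, against $O(nmN)$ for the proximal DC algorithm. No saving is claimed when a subgradient of $g$ itself requires a pass over the data, as in the trimmed model of* [12, Section 6.2].

## 5 Lower complexity bounds

Algorithms may now be randomized and may use unlimited computation and memory.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $Q\ge N\ge Cs$ and $s\ge C\ln^2Q$. Suppose that an algorithm makes at most $q$ calls to the oracle of $f$ and at most $Q$ calls to the oracle of $g$. If it returns an $\varepsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumption 2.1, then*

$$q\ge c\min\{s^{1/3}N^{2/3},\ s\sqrt N\}, \tag{5.1}$$

$$q\ge c\min\{N,\ \sqrt{sM}\,\Delta\,\varepsilon^{-3/2}\}. \tag{5.2}$$

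*The hard instances have convex $f$, smooth $g$ and level-bounded $F$. For (5.1), $f$ is quadratic and $n=O(N)$.*

We place all approximate stationary points at the end of a hidden path. To follow the path, an algorithm must supply many entries of the Hessian of $f$ to the oracle of $g$, and it can learn them only from gradients of $f$.

Hidden paths are a standard tool for local search lower bounds [10, 11]; see [17, 20] for recent low-dimensional constructions. A chain that makes an algorithm supply pieces of its input appears in [3]. The difficulty of learning prescribed matrix entries from products was studied in [1].

### 5.1 A hidden path with tests

Let $\sigma(\tau)=3\tau^2-2\tau^3$ on $[0,1]$, extended by $0$ and $1$. It satisfies

$$2\sqrt{\sigma(1-\sigma)}\le\sigma'\le3/2. \tag{5.3}$$

Let $\varrho(\tau)$ equal $0$, $\tau^2$ and $2\tau-1$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively. Let $\mathcal H(z)=\|z\|^2/2$ for $\|z\|\le1$, and $\mathcal H(z)=\|z\|-1/2$ otherwise. A quantity *passes* from $A(t)$ to $\tilde A(t)$ on $[t_0,t_1]$ if it equals $(1-\chi)A+\chi\tilde A$ there, where $\chi=\sigma((t-t_0)/(t_1-t_0))$.

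Fix integers $I\ge2$ and $k\ge1$. We define curves $\zeta_1,\dots,\zeta_I:\mathbb R\to\mathbb R^k$ and scalar functions $G_0,\dots,G_I$ by a recursive schedule.

A *move of level $i$* is a time interval, starting at $t_0$ say. If $i\ge2$, it begins with a waiting phase of length one and four consecutive moves of level $i-1$, its *submoves*. During this part, $G_{i-1}$ equals $\widehat G_{i-1}(t):=4^{i+1}+\varrho(t-t_0)$. For $i=1$ this part is absent and $\widehat G_0:=0$. Four phases of length $2^i$ follow.

1. *Closing:* $G_{i-1}$ passes from $\widehat G_{i-1}$ to $G_i$. It equals $G_i$ in the next two phases.
2. *Shift:* $\zeta_i$ passes from its current value to a new *tag*, drawn independently and uniformly from the centered ball of radius $2^i$.
3. *Reset:* $\zeta_{i-1}$ passes to $0$. Nothing happens if $i=1$.
4. *Opening:* $G_{i-1}$ passes from $G_i$ to the constant $\widehat G_{i-1}(t_0)$, which is its value outside all moves of level $i$.

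The curves start at zero and are constant outside their shifts and resets. The length $\tau_i$ of a move satisfies $\tau_1=8$ and $\tau_i=1+4\tau_{i-1}+4\cdot2^i$, so $2\cdot4^i\le\tau_i\le5\cdot4^i$. The whole schedule is one move of level $I$ on $[0,\tau_I]$, with

$$G_I(t)=4^{I+2}+\varrho(t+1)-\varrho(t-\tau_I).$$

For $1\le i<I$ we have $4^{i+2}\le\widehat G_i\le4^{i+3}$, and $G_I$ satisfies the same bounds with $i=I$. It follows that

$$0\le G_0\le\dots\le G_I,\qquad G_i\le4^{i+4},\qquad G_i\ge4^{i+2}\ (i\ge1),\qquad|G_i'|\le200\cdot2^i. \tag{5.4}$$

At most one curve moves at a time, with speed at most $3$. The schedule also gives

$$t\le\tau_I\ \text{ and }\ \zeta_i(t)\ne0\quad\Longrightarrow\quad G_i'(t)\ge2. \tag{5.5}$$

Some moves of level one are designated as *tests* $1,\dots,T$, in order of time. Test $j$ has an index set $J_j$ and a *key* $c_j$. Put $\rho=2^{-38}$. For a further vector variable $y$, let $\theta=\sigma(\|y_{J_j}-c_j\|/\rho-1)$ during test $j$, and $\theta=0$ at all other times. For $z=(z_1,\dots,z_I)\in(\mathbb R^k)^I$, define

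$$\psi_i=1-\sigma\big(2^{3-i}\|z_i-\zeta_i(t)\|-1\big),\qquad V_0=G_0\theta,\qquad V_i=(1-\psi_i)G_i+\psi_iV_{i-1},$$

$$U(t,z,y)=-t+\varrho(t-\tau_I)+\frac1{12}\sum_{i=1}^I\mathcal H(z_i)+V_I. \tag{5.6}$$

A point is *final* if $t>\tau_I$ and $\psi_I>0$. It *solves* test $j$ if $t$ lies in that move and $\|y_{J_j}-c_j\|\le2\rho$. The following lemma is proved in Appendix A.

**Lemma 5.2.** (i) *$\nabla U$ is $C$-Lipschitz and $\|\nabla U\|\le C2^I$.*

(ii) *Every point with $\theta=0$ and $\|\nabla_{(t,z)}U\|\le1/50$ is final.*

### 5.2 The hard instances

Set $\delta=10^{-4}\rho^2$ and $\varepsilon_0=\delta/500$. Let $a$ and $d$ be powers of four, and let $\lambda_0\ge1$, with

$$1/\varepsilon_0\le a\le\lambda_0\sqrt d,\qquad1+Ik\le d,\qquad16ad\le4^I. \tag{5.7}$$

Let $\bar\sigma(\tau)=10\tau^3-15\tau^4+6\tau^5$ on $[0,1]$, extended by $0$ and $1$. The *bump* of a move rises from $0$ to $1$ along the profile $\bar\sigma$ during the first submove, equals $1$ during the second, and falls in the same way during the third. It vanishes elsewhere.

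Call the moves of level $\log_4(16ad)$ *stages*. Index them by $\nu$, and let $\omega_\nu$ be their bumps. Stage $\nu$ has an index set $J^\nu$ of size $d$ and a matrix $W^\nu$, specified below.

The second submove of a stage contains $d$ moves of level $\log_4(4a)$, called *probes*. Label these by the indices $l\in J^\nu$. Let $\alpha(t)$ be $a$ times the bump of the current probe, and zero outside probes. The first level-one move in the second submove of each probe is a test. Thus

$$T=4^I/(16a).$$

If test $j$ belongs to stage $\nu$ and label $l$, put $J_j=J^\nu$ and $X_j=aW^\nu_{J^\nu,l}\in\mathbb R^d$. Its key $c_j$ is $(X_j)_+$ rounded to the grid $\frac{\rho}{2\sqrt d}\mathbb Z^d$, so that $\|c_j-(X_j)_+\|\le\rho/4$.

The matrices are $m\times m$ with independent $\mathcal N(0,1/(9a^2d))$ entries. Write $w=(u,y)\in\mathbb R^m\times\mathbb R^m$ and $A=\lambda_0\sqrt{2d}$. There are two cases.

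**Case I.** Assume also that $4^I\le a^3d$ and $2\lambda_0\le a\sqrt d$. Let $m=a^2d/4$, and partition the indices into groups of size $d$. All stages share one matrix $W$ and use distinct groups as their sets $J^\nu$. Put

$$b(t,w)=\langle y,Wu\rangle,\qquad\beta(t)=A\sum_\nu\omega_\nu(t).$$

**Case II.** Assume also that $2a\le d$. Let $m=d$. The stages have independent matrices, and each $J^\nu$ is the whole index set. Put

$$b(t,w)=\big(1-\bar\sigma(\|w\|/d-1)\big)\sum_\nu\omega_\nu(t)\langle y,W^\nu u\rangle,\qquad\beta(t)\equiv A.$$

Call the matrices *regular* if each has norm at most $1/2$ and each of their $d\times d$ blocks has norm at most $1/a$. By Lemma 2.3(i), this fails with probability at most $(a^4+4^I)e^{-d/2}$.

For $p>0$, let $S_p$ be the odd function whose derivative is $1$ on $[0,8p]$, decreases linearly to $0$ on $[8p,16p]$, and vanishes afterwards. Let $J$ and $l$ be the current index set and label, and put $\mathbf e=(\mathbf 1_J,\mathbf 1_J)/\sqrt{2d}$. Define

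$$E(t,w)=\tfrac12\|w\|^2+\lambda_0\|w\|_1-b(t,w)-\beta(t)S_A(\langle\mathbf e,w\rangle)-\alpha(t)S_a(u_l)+\tfrac12\alpha(t)^2.$$

The term with $\beta$ cancels the slope of the $\ell_1$ norm on the current block. The term with $\alpha$ then drives $y_J$ toward the key.

The variable of the instance is $x=(x',w)$, where $x'=(t+2,\ z_1+2^2\mathbf 1,\dots,z_I+2^{I+1}\mathbf 1)$. For a sufficiently large absolute constant $K$, set

$$F_0(x)=E(t,w)+\delta U(t,z,y)+\lambda_0\big(\|x'\|_1-\langle\mathbf 1,x'\rangle\big), \tag{5.8}$$

$$f_0(x)=\tfrac K2\|x\|^2-b(t,w),\qquad g_0(x)=f_0(x)+\lambda_0\|x\|_1-F_0(x).$$

Note that $f_0$ does not depend on the tags, and that $g_0$ depends on the matrices only through the keys. The next lemma is proved in Appendix B.

**Lemma 5.3.** *Suppose that the matrices are regular.*

(i) *The functions $f_0$ and $g_0$ are convex with $2K$-Lipschitz gradients. In Case I, $f_0$ is quadratic. In Case II, its Hessian is $(C/d)$-Lipschitz.*

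(ii) *$F_0$ is level-bounded and $F_0(0)-\inf F_0\le C4^I$. On $\{F_0\le F_0(0)\}$ we have $\|\nabla f_0-\nabla g_0\|^2\le C(4^I+\lambda_0^2d)$.*

(iii) *Every $x$ with $\operatorname{dist}(0,\partial F_0(x))\le\varepsilon_0$ is final.*

### 5.3 The information needed to reach a final point

The first lemma, proved in Appendix C, shows that no test can be skipped. The second shows that solving the tests requires many gradients.

**Lemma 5.4.** *Fix the matrices. An algorithm making at most $Q+1$ calls to $g_0$ outputs a final point without having solved every test in these calls with probability at most $(Q+2)2^{-k}$.*

**Lemma 5.5.** *Fix the tags, put $D=Td$, and suppose that $Q+1\le2^d$. An algorithm making at most $q\le T/48$ calls to $f_0$ and $Q+1$ calls to $g_0$ solves every test in its calls to $g_0$ with probability at most $2^{-D}+e^{-D/18}$.*

*Proof.* Fix the random choices of the algorithm, and let $X=(X_1,\dots,X_T)\in\mathbb R^D$. By Hoeffding's inequality, at least $D/3$ entries of $X$ are positive, except with probability $e^{-D/18}$.

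We replace the oracle of $g_0$ by a short *advice*. For each $j$, it records the number of the first call that solves test $j$, and the difference between $c_j$ and the rounding of that call's $y_{J_j}$ to the grid. In grid units, this difference is an integer vector of $\ell_1$ norm at most $5d$. There are at most $2^d\binom{6d}{d}\le2^{6d}$ such vectors. The advice also records the set $S$ of positive entries of $X$. Altogether it has at most $2^{8D}$ possible values.

Given the correct advice, one can reproduce the run using only the oracle of $f_0$. Indeed, before test $j$ is first solved, every call in that move has $\theta=1$ locally. From then on, $c_j$ is known. The simulation thus outputs a vector $\hat c$ with

$$\|(X-\hat c)_S\|\le\rho\sqrt T/4. \tag{5.9}$$

Now fix any advice with $|S|\ge D/3$, correct or not, and run the simulation with the same limits on the numbers of calls. Give it $W^\nu u$ and $(W^\nu)^\top y$ at each call to $f_0$, where $W^\nu$ is the one matrix on which the answer can depend. These products determine the answer.

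Conditionally on these adaptive linear observations, the matrices remain Gaussian. The centered part of each is distributed as $(\mathrm{Id}-\Pi)\widetilde W(\mathrm{Id}-\Pi')$, where $\widetilde W$ is a fresh copy and $\Pi,\Pi'$ project onto its queried vectors $y$ and $u$. Entry $(i,l)$ therefore loses at most the fraction $\Pi_{ii}+\Pi'_{ll}$ of its variance. Each row and each column of a matrix contains at most $d$ entries of $X$. Hence the conditional covariance $\Sigma$ of $3\sqrt d\,X_S$ satisfies

$$\Sigma\preceq\mathrm{Id},\qquad\operatorname{tr}(\mathrm{Id}-\Sigma)\le2qd\le D/24.$$

So $\Sigma$ has at least $D/3-D/12=D/4$ eigenvalues of size $1/2$ or more. By Lemma 2.3(ii), with radius $\frac34\rho\sqrt D$, the probability of (5.9) is at most $(4\rho)^{D/4}=2^{-9D}$. A union bound over the advice finishes the proof. □

### 5.4 Proof of Theorem 5.1

Let $c_1$ be a small absolute constant, and choose the constant $C$ of the theorem afterwards. Put $\gamma=3\varepsilon/\varepsilon_0$ and $\lambda_0=\lambda/\gamma\asymp\sqrt{N/s}$. Let

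$$\ell=c_1L\quad\text{in Case I},\qquad\ell=c_1\min\{L,\sqrt{sM\varepsilon}\}\quad\text{in Case II}.$$

Let $d$ and $4^I$ be the largest powers of four not exceeding $c_1s$ and $c_1\ell\Delta/\varepsilon^2$, respectively. Let $k=\lceil\log_2(50Q)\rceil$.

In Case I, let $a$ be the least power of four that is at least $\max\{1/\varepsilon_0,(4^I/d)^{1/3},2\lambda_0/\sqrt d\}$. Then

$$a\asymp\max\{(N/s)^{1/3},\sqrt N/s\},\qquad T\asymp N/a\asymp\min\{s^{1/3}N^{2/3},s\sqrt N\},$$

and the dimension is $O(a^2d)=O(N)$.

In Case II, let $a$ be the least power of four that is at least $1/\varepsilon_0$. We may assume that $16ad\le4^I$, since otherwise the minimum in (5.2) is $O(s)$ and (5.2) follows from (5.1). Then $T\asymp\ell\Delta/\varepsilon^2$, and the dimension is at most $3d\le s$.

In both cases, the hypotheses $N\ge Cs$ and $s\ge C\ln^2Q$ give all the conditions of Section 5.2. They also make the matrices regular with probability at least $0.9$.

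Define $F(x)=\gamma^2\ell^{-1}F_0(\ell x/\gamma)$, and scale $f_0$ and $g_0$ in the same way. This multiplies first, second and third derivatives by $\gamma$, $\ell$ and $\ell^2/\gamma$, and the $\ell_1$ weight becomes $\lambda$. By Lemma 5.3(i)–(ii), regular instances satisfy Assumption 2.1 with $g_2=g$, provided that $c_1$ is small enough.

Suppose that $q\le T/48$. Let $x$ be the output and $x^+=P(x,v(x))$. Since $v$ is $2L$-Lipschitz,

$$\operatorname{dist}(0,\partial F(x^+))\le3R(x).$$

If $x$ is $\varepsilon$-stationary on a regular instance, then $\ell x^+/\gamma$ is final by Lemma 5.3(iii). For fixed matrices, computing $x^+$ takes one more call to $g$. Lemmas 5.4 and 5.5 therefore bound the probability that the instance is regular and the algorithm succeeds by

$$(Q+2)2^{-k}+2^{-D}+e^{-D/18}<0.1.$$

By hypothesis this probability is at least $0.45$. Hence $q>T/48$, which proves (5.1) and (5.2). □

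## A Proof of Lemma 5.2

Put $\psi_0=1-\theta$, $V_{-1}=0$ and $p_i=(1-\psi_i)\prod_{l>i}\psi_l$. Then $V_I=\sum_{i=0}^Ip_iG_i$ is affine in each $\psi_i$, and by (5.4),

$$\frac{\partial V_I}{\partial\psi_i}=-(G_i-V_{i-1})\prod_{l>i}\psi_l\in[-G_i,0]. \tag{A.1}$$

(i) Since $G_0=G_0'=0$ at the ends of each test, $U$ is $C^1$ and piecewise smooth. It suffices to bound its derivatives on the pieces.

Use first the variables $t$, $s_0=y$ and $s_i=z_i-\zeta_i(t)$. The first and second derivatives of $\psi_i$ in $s_i$ are $O(2^{-i})$ and $O(4^{-i})$. By (A.1), the mixed derivative of $V_I$ in $\psi_i$ and $\psi_l$ is $O(4^{\min\{i,l\}})$. Thus the $(s_i,s_l)$ block of the Hessian is $O(2^{-|i-l|})$, and these blocks form a matrix of bounded norm.

Each $G_i''$ is $O(1)$, so $\partial_t^2V_I=O(1)$. At any time, $|G_i'|\le2$ except for at most one index $j$, for which $|G_j'|=O(2^j)$. The $(t,s_l)$ block is therefore $O(2^{-l}+2^{j-l}\mathbf 1_{l\ge j})$, which is summable in $l$. Also $\|\nabla_{s_i}V_I\|=O(2^i)$ and $|\partial_tV_I|=O(2^I)$.

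Only one curve $\zeta_i$ moves at a time, with $\|\zeta_i'\|\le3$ and $\|\zeta_i''\|=O(2^{-i})$. Returning to the variables $z_i$ therefore preserves these bounds. The other terms of (5.6) clearly satisfy (i).

(ii) Here $V_0$ and its gradient vanish. If $t>\tau_I$ and $\psi_I=0$, then $\partial_tU=1$. It remains to exclude $t\le\tau_I$.

If $\zeta_i(t)=0$, then by (A.1) both contributions to $\nabla_{z_i}U$ are nonnegative multiples of $z_i$. Hence $\min\{1,\|z_i\|\}\le12/50$, which gives $\psi_i=1$ and $p_i=0$. With $\Psi=\prod_i\psi_i$, it now follows from (5.5) that

$$\sum_ip_iG_i'\ge2\sum_ip_i=2(1-\Psi).$$

Differentiate $U$ along $(1,\zeta_1',\dots,\zeta_I')$. This vector has norm at most $\sqrt{10}$, and each $\psi_i$ has zero derivative along it. We obtain

$$\Big|\sum_ip_iG_i'-1\Big|\le\frac3{12}+\frac{\sqrt{10}}{50}<\frac13. \tag{A.2}$$

Consequently $\Psi\ge1/3$.

Since $V_{i-1}\le G_i(1-\prod_{l<i}\psi_l)$, (A.1) gives $|\partial V_I/\partial\psi_i|\ge G_i\Psi\ge4^{i+2}/3$ for $i\ge1$. By (5.3) and $\psi_i\ge1/3$, we have $\|\nabla_{z_i}\psi_i\|\ge9\cdot2^{-i}\sqrt{1-\psi_i}$. The bound on $\nabla_{z_i}U$ then yields

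$$48\cdot2^i\sqrt{1-\psi_i}\le\frac1{12}+\frac1{50}.$$

Thus $p_i\le10^{-5}4^{-i}$. By (5.4), $\sum_ip_i|G_i'|\le0.002$, contradicting (A.2). □

## B Proof of Lemma 5.3

(i) A probe rises or falls over a time at least $2a$, and a stage over a time at least $8ad$. In Case I we have $A\le ad$. Hence, in both cases,

$$|\alpha'|,|\beta'|\le1,\qquad|\alpha''|\le C/a,\qquad|\beta''|\le C/A.$$

Also $|S_p|\le12p$, $|S_p'|\le1$ and $|S_p''|\le1/(8p)$. The last three terms of $E$ thus have $C$-Lipschitz gradients.

In Case II, the derivatives of $b$ of order $j=2,3$ are $O(d^{2-j})$, and $\|\nabla_w^2b\|\le21/a$. In Case I, $b$ is quadratic with $\|\nabla^2b\|\le1/2$. Together with Lemma 5.2(i), this proves (i).

These estimates also show that $E(t,\cdot)$ is strongly convex with modulus $1-\frac12-\frac18-\frac18=\frac14$.

We next locate its minimizer. If $\alpha(t)=0$, let $w^\circ=0$. Then $0\in\partial_wE(t,w^\circ)$, because $\|\beta\mathbf e\|_\infty\le\lambda_0$. If $\alpha(t)>0$, write $W$ for the current matrix and let

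$$u^\circ=\alpha e_l,\qquad y^\circ_J=(\alpha W_{J,l})_+,\qquad y^\circ_{J^c}=0.$$

Then $\|y^\circ\|\le1$. At $w^\circ=(u^\circ,y^\circ)$, both functions $S_p$ are in their linear range, $b=\langle y,Wu\rangle$ locally in $w$, and $\beta\mathbf e=\lambda_0(\mathbf 1_J,\mathbf 1_J)$.

All entries of $Wu^\circ$ and $W^\top y^\circ$ are at most $1\le\lambda_0$ in absolute value. So the optimality conditions hold exactly in $y$ and in $u_{J^c}$. In $u_J$ they hold up to $\|W_{J,J}^\top y_J^\circ\|\le1/a$. Direct evaluation gives $E(t,w^\circ)=-\|y^\circ\|^2/2$. Thus, at all times,

$$\operatorname{dist}(0,\partial_wE(t,w^\circ))\le\varepsilon_0,\qquad E(t,w)\ge\tfrac1{16}\|w-w^\circ\|^2-1. \tag{B.1}$$

(ii) We have $U\ge-\tau_I-1$, and $U\to\infty$ as $\|(t,z)\|\to\infty$. The last term of (5.8) is nonnegative. Moreover, $F_0(0)\le C(4^I+2^I\sqrt k)\le C4^I$. With (B.1), this gives level-boundedness, the bound on the gap, and $\|w\|\le a+C2^I$ on the level set.

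The smooth part of $E$ has gradient $O(\|w\|+a+A)$. The linear term in $x'$ has gradient of norm at most $\lambda_0\sqrt d$. Lemma 5.2(i) and (5.7) now give the gradient bound.

(iii) By (5.3) and (5.4), $\|\nabla_yU\|\le384/\rho$. Strong convexity and (B.1) give

$$\|w-w^\circ\|\le4(2\varepsilon_0+384\delta/\rho)<\rho/2.$$

During test $j$ we have $y^\circ_{J_j}=(X_j)_+$, so $\|y_{J_j}-c_j\|<\rho$. Hence $\theta=0$ and $\nabla_yU=0$. Repeating the estimate gives $\|w-w^\circ\|\le8\varepsilon_0$.

While $\alpha$ changes, $\partial_tE=-\alpha'(S_a(u_l)-\alpha)$. While some $\omega_\nu$ changes, $w^\circ=0$. In either situation $|\partial_tE|\le\|w-w^\circ\|$, and at other times $\partial_tE=0$. Therefore

$$\|\delta\nabla_{(t,z)}U+\pi\|\le9\varepsilon_0<\delta/50 \tag{B.2}$$

for some subgradient $\pi$ of the last term of (5.8). The entries of $\pi$ are nonpositive, and they vanish where $x'$ is positive.

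If $t\le-2$, then $\partial_tU=-1$, contradicting (B.2). If an entry of $z_i$ is at most $-2^{i+1}$, then $\psi_i=0$ nearby. The $z_i$ block of the vector in (B.2) then has inner product at least $\delta/12$ with $z_i/\|z_i\|$, again a contradiction. So $\pi=0$, and Lemma 5.2(ii) applies. □

## C Proof of Lemma 5.4

The argument is a progress coupling of the kind used in [2]. Order the tags by the times of their shifts. We simulate the oracle using a counter $j$, initially zero. A tag is *released* if its shift precedes that of test $j+1$; all tags are released if $j=T$. When a call solves test $j+1$, the counter is increased before the call is answered.

Consider a call after this update, and fix a closed phase containing its time $t$. The two unbounded time intervals also count as phases. Since $U$ is $C^1$, its restriction to this phase determines the answer. If no curve involves an unreleased tag on this phase, answer exactly.

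Otherwise, let $i$ be the highest level whose curve does. Level $i$ is not being reset, since $\zeta_{i+1}$ would then rest at a later, hence unreleased, tag. Three possibilities remain.

1. The curve $\zeta_i$ rests at an unreleased tag or shifts between two unreleased tags. Put $i'=i$.
2. The phase is the shift of test $j+1$. The call does not solve this test, so $\theta=1$ nearby. Since $G_0=G_1$, we have $V_1=G_1$.
3. The phase is any other shift of $\zeta_i$ from zero or a released tag to an unreleased tag. The preceding tag in our order is then also unreleased. It is still held by its curve, because a tag is dropped only during or after a later shift. It is not at level $i$, and by maximality it is not at a higher level. Hence $i\ge2$, and this tag is the resting value of $\zeta_{i-1}$. Put $i'=i-1$, and note that $G_{i-1}=G_i$.

In cases 1 and 3, say that the call is *lucky* if $\|z_{i'}-\zeta_{i'}(t)\|\le2^{i'}/4$. If it is not lucky, then $\psi_{i'}=0$ nearby, and so $V_i=G_i$. In all three cases, let the simulation answer as if $V_i=G_i$.

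The simulation uses only released tags. Conditionally on its history, the others are therefore independent and uniform. In cases 1 and 3, some unreleased tag has coefficient at least $1/2$ in $\zeta_{i'}(t)$. Comparing volumes shows that each call is lucky with probability at most $2^{-k}$. The true and simulated runs agree unless some call is lucky.

Finally, if the counter ends below $T$, then the tag of level $I$ is unreleased, and the output is final with probability at most $2^{-k}$. A union bound proves the lemma. □

## References

[1] N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120, 2020.

[3] K. M. Chung, K. Y. Ho and X. Sun. On the hardness of massively parallel computation. *SPAA*, 2020.

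[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 1, 317–366, 2001.

[5] N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[6] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

[7] J. Friedman, T. Hastie and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *Journal of Statistical Software*, 33, 1–22, 2010.

[8] J. Y. Gotoh, A. Takeda and K. Tono. DC formulations and algorithms for sparse optimization problems. *Mathematical Programming*, 169, 141–176, 2018.

[9] H. Hamaguchi, N. Marumo and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

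[10] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

[11] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*, 2017.

[12] T. Liu and A. Takeda. An inexact successive quadratic approximation method for a class of difference-of-convex optimization problems. *Computational Optimization and Applications*, 82, 141–173, 2022.

[13] P. L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16, 559–616, 2015.

[14] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[15] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, 17, 2016.

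[16] B. Wen, X. Chen and T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Computational Optimization and Applications*, 69, 297–324, 2018.

[17] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[18] P. Yin, Y. Lou, Q. He and J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. *SIAM Journal on Scientific Computing*, 37, A536–A563, 2015.

[19] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[20] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.
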